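\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Pro}{\mathrm{P}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Sequential Multiple Testing with Asynchronous Decisions:\\ Generalized Error Metrics and Second-Order Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

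\begin{abstract}
A pair of simple hypotheses is tested in each of several sequentially observed data streams, and the decisions may be announced at different times. For the classical familywise error rates and given bounds on the number of signals, Xing and Fellouris obtained a procedure that is first-order optimal under every signal configuration. Their theorem is extended here to arbitrary prior information and to all monotone error metrics, including the generalized familywise error rates that they left open. It is also sharpened to second order. With the classical rates, and logarithmic error levels of comparable size, the optimum is attained within an additive constant in every stream. With a general metric at level $\alpha$, one procedure minimizes a given weighted sum of expected decision times within $O(\log\log(1/\alpha))$ under all configurations. This term cannot be removed in general. A lower bound on its coefficient is derived, and an explicit procedure is shown to attain the bound under all configurations at once, for almost all values of the information numbers.
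\end{abstract}

\section{Introduction}

In sensor networks, spectrum sensing and intrusion detection, many data streams are watched in parallel, and each has to be classified as signal or noise. An action usually follows each classification, so it is useful to announce the decisions one by one while continuing to collect data from all sources.

Most of the optimality theory for sequential multiple testing concerns \emph{synchronous} procedures, which announce all decisions together. First-order optimal procedures of this kind are known under prior information \cite{SF17,HB21,X26} and under metrics that tolerate several mistakes \cite{SF19}. Liu and Song \cite{LS26}, building on Lorden \cite{L67,L77}, showed that several of them are optimal within an additive constant under every signal configuration, for both classical and generalized metrics. Sequential procedures that control generalized error rates are also given in \cite{DB15,B18}.

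The theory for \emph{asynchronous} decisions is due to Xing and Fellouris \cite{XF}. Their main result, Theorem~5.1 there, assumes the classical familywise error rates and bounds on the number of signals. It states that a single procedure minimizes, to first order, the expected decision time of each stream under each configuration. They pose the case of generalized error metrics as an open problem. Their later work \cite{XF26} treats a sampling constraint, again to first order and for the classical rates.

A tolerance for mistakes changes the asynchronous problem. A few decisions can now be announced with no evidence at all. They cannot be withdrawn, however, and they determine how much evidence the later decisions need. The order of the decisions therefore matters, and the best order depends on the unknown configuration.

Let $L$ be the absolute logarithm of the smallest error level. For arbitrary prior information, we obtain the following results.
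\begin{enumerate}
\item[(i)] For every monotone error metric, we find the minimal weighted sum of expected decision times to first order, and a procedure that attains it under all configurations (Theorem~\ref{th:first}). The distributional assumptions are those of \cite{XF}.
\item[(ii)] For comparable error levels, the excess over the minimum can be made $O(\log L)$ under all configurations at once. We prove a lower bound $\kappa_A\log L$ under configuration $A$, with $\kappa_A$ explicit, and show that the proposed procedure generically attains it (Theorem~\ref{th:second}). Hence the bounded excess of \cite{LS26} does not extend to asynchronous decisions.
\item[(iii)] For the classical familywise rates the $\log L$ term is absent. We replace the $o(L)$ remainder in the theorem of \cite{XF} by a constant, in every stream, and do so also for the procedure of that paper (Theorem~\ref{th:fwer}).
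\end{enumerate}

For example, take $K$ i.i.d.\ Gaussian streams with information numbers $I_1>\dots>I_K$, and require that $m$ or more mistakes have probability at most $e^{-L}$. Under every configuration, the expected decision times of the proposed procedure add up to
\begin{equation}\label{eq:headline}
L\sum_{j=m}^K\frac1{I_{j-m+1}+\dots+I_j}+\log L\sum_{j=1}^{m-1}\frac1{I_j}+o(\log L).
\end{equation}
A procedure tuned to one configuration can avoid the second term. But any reduction of its coefficient costs at least a power of $L$ under another configuration.

Several ingredients are borrowed. Making a statement only after rejecting all configurations under which it is false is the idea behind closed testing \cite{MPG,GS11}. A short pilot stage goes back to Kiefer and Sacks \cite{KS63}. The first-order lower bound rests on the usual change of measure, as in \cite[Lemma~5.1]{XF}. The main new step is Lemma~\ref{lem:surgery}, which compares a procedure with the optimum to precision $o(\log L)$ without evaluating either.

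Section~\ref{sec:form} states the problem. Sections~\ref{sec:proc} and~\ref{sec:ana} define and analyze the procedures. Section~\ref{sec:opt} contains the optimality theorems, Section~\ref{sec:ex} evaluates their constants, and Section~\ref{sec:con} lists open problems. Proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$, $x^+=x\vee0$, and $\triangle$ for symmetric difference. An empty maximum is $0$ and an empty minimum is $\infty$. The letter $c$ denotes constants that may change from line to line. They may depend on the model, the metrics, the weights and a fixed $\epsilon$, but not on $L$ or on the procedure.

\section{Problem formulation}\label{sec:form}

There are $K$ independent streams $X_k=\{X_k(n),n\in\bN\}$, $k\in[K]$. Let $\cF(n)$ be generated by the first $n$ observations of all streams. Stream $k$ has law $\Pro_k^1$ if it is a signal and $\Pro_k^0$ if it is a noise, and $\Pro_A$ is the joint law when the set of signals is $A$. This set is known to lie in a class $\Pi\subseteq2^{[K]}$, and each $k$ belongs to some but not all members of $\Pi$. The theorem of \cite{XF} concerns $\Pi_{l,u}=\{A:l\le|A|\le u\}$.

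A \emph{procedure} $\chi$ consists of stopping times $T_k\ge1$, finite $\Pro_A$-a.s.\ for all $A\in\Pi$, and $\cF(T_k)$-measurable decisions $D_k\in\{0,1\}$. We put $\bfD=\{k:D_k=1\}$.

A \emph{monotone error metric} assigns to each $C\in\Pi$ a family of nonempty subsets of $[K]$ that is closed under taking supersets. These are the unacceptable sets of mistakes. Given such metrics $\cU_1,\dots,\cU_R$ and levels $\alpha_r\in(0,1)$, let
\[
\Delta=\big\{\chi:\ \Pro_C\big(\bfD\triangle C\in\cU_r(C)\big)\le\alpha_r\ \text{ for all } C\in\Pi,\ r\in[R]\big\}.
\]
Set $a_r=|\log\alpha_r|$, $a_{\min}=\min_ra_r$ and $L=\max_ra_r$. The main examples are the following.
\begin{itemize}
\item The \emph{generalized familywise error rates} \cite{LR05} are the probabilities of $|\bfD\setminus C|\ge m_1$ and of $|C\setminus\bfD|\ge m_2$. The \emph{classical} rates have $m_1=m_2=1$.
\item The \emph{generalized misclassification rate} is the probability of $|\bfD\triangle C|\ge m$.
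\item The probability that the false discovery proportion $|\bfD\setminus C|/(|\bfD|\vee1)$ exceeds a given nonnegative number is also of this form.
\end{itemize}

Fix weights $w_k\ge0$ with sum $W$. The \emph{cost}, the optimal cost and the \emph{regret} under $A$ are
\[
\cT_A(\chi)=\sum_kw_k\Exp_A[T_k],\qquad \cL_A=\inf_{\chi\in\Delta}\cT_A(\chi),\qquad \cR_A(\chi)=\cT_A(\chi)-\cL_A .
\]
We seek one procedure whose regret is small for every $A\in\Pi$. A unit weight on stream $k$ alone gives $\cL_{k,A}=\inf_{\Delta}\Exp_A[T_k]$, the quantity studied in \cite{XF}. Weights are needed in general. If one mistake is tolerated, any chosen stream can be decided at time $1$, but usually not all streams can.

\subsection{Distributional assumptions}

We assume that $\Pro_k^1$ and $\Pro_k^0$ are equivalent on the first $n$ observations, with log-likelihood ratio $\lambda_k(n)$ and $\lambda_k(0)=0$. For positive numbers $I_k,J_k$, put
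\[
\lambda_{A,C}=\sum_{k\in A\setminus C}\lambda_k-\sum_{k\in C\setminus A}\lambda_k,\qquad
I_{A,C}=\sum_{k\in A\setminus C}I_k+\sum_{k\in C\setminus A}J_k .
\]
Thus $\lambda_{A,C}$ is the log-likelihood ratio of $\Pro_A$ to $\Pro_C$. Each result uses one of the following conditions, required for all distinct $A,C\in\Pi$.
\begin{enumerate}
\item[(A1)] $\limsup_n\lambda_{A,C}(n)/n\le I_{A,C}$ holds $\Pro_A$-a.s., and for all $\epsilon>0$,
\[
\sum_n\Pro_A\big(\lambda_{A,C}(n)\le n(I_{A,C}-\epsilon)\big)<\infty .
\]
\item[(A2)] There are $M,\eta>0$ such that, for all $n,i\ge0$,
\[
\Exp_A\big[e^{-(\lambda_{A,C}(n+i)-\lambda_{A,C}(n))/2}\mid\cF(n)\big]\le Me^{-\eta i}.
\]
\item[(A3)] Each stream is i.i.d., and $\lambda_k(1)$ has finite variance, with mean $I_k$ under $\Pro_k^1$ and $-J_k$ under $\Pro_k^0$.
\end{enumerate}
Condition (A1) follows from the assumptions (2.16)--(2.17) of \cite{XF}. Condition (A2) holds for all i.i.d.\ streams, with no moment assumption, because distinct laws have Hellinger affinity below $1$. It also holds for finite Markov chains with distinct positive transition matrices. Condition (A3) implies the other two.

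\subsection{Notations}

A \emph{partial decision} $\pi$ is a set of pairs $(k,d)\in[K]\times\{0,1\}$ with distinct streams $k$. Its mistakes under $C$, and the evidence it requires against $C$, are
\[
\err_C(\pi)=\{k:(k,d)\in\pi,\ d\ne\mathbf 1\{k\in C\}\},\qquad
a_C(\pi)=\max\{a_r:\err_C(\pi)\in\cU_r(C)\}.
\]
Both increase with $\pi$. We call $\pi$ \emph{free} if $a_C(\pi)=0$ for all $C\in\Pi$.

A \emph{plan} is an ordered list $(k_1,d_1),\dots,(k_K,d_K)$ of decisions for all streams. Its first $j$ decisions form the \emph{prefix} $\pi_j$, with $\pi_0=\emptyset$. It is \emph{admissible} for $A$ if $a_A(\pi_K)=0$. Define
\begin{equation}\label{eq:v}
t_A(\pi)=\max_{C\in\Pi,\,C\ne A}\frac{a_C(\pi)}{I_{A,C}},\qquad
v_A=\min\sum_{j=1}^Kw_{k_j}\,t_A(\pi_j),
\end{equation}
where the minimum is over the plans admissible for $A$. The minimizers are called \emph{optimal} for $A$.

The \emph{opening} of a plan is its longest free prefix. Reordering the opening preserves optimality. Let $\cO_A$ be the set of openings of the optimal plans for $A$. We say that $\pi$ \emph{suits} $A$ if it is contained in a member of $\cO_A$. For such $\pi$, define
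\begin{equation}\label{eq:kappa}
s_A(\pi)=\max\Big\{\frac1{I_{A,C}}:\ C\in\Pi,\ \pi\text{ does not suit }C\Big\},\qquad
\kappa_A=\min\sum_{j\ge1:\ \pi_j\text{ free}}w_{k_j}\,s_A(\pi_j),
\end{equation}
where the minimum is over the plans optimal for $A$.

\section{The proposed sequential multiple testing procedures}\label{sec:proc}

Let $b=\log|\Pi|$. For $h>0$ and $C\in\Pi$ set
\begin{align*}
\rho_C(h)&=\inf\Big\{n\in\bN:\max_{B\in\Pi}\lambda_{B,C}(n)\ge h+b\Big\},\\
\tau(h)&=\inf\Big\{n\in\bN:\max_{B\in\Pi}\ \min_{C\in\Pi,\,C\ne B}\lambda_{B,C}(n)\ge h+b\Big\},
\end{align*}
and let $\hat A(h)$ be the maximizing $B$ at time $\tau(h)$. Under (A1) or (A2), $\tau(h)$ is a.s.\ finite, by \eqref{eq:rare} below. If $\hat A(h)\ne C$, then $\rho_C(h)\le\tau(h)$. Ville's inequality and a union bound over $B$ give
\begin{equation}\label{eq:ville}
\Pro_C\big(\hat A(h)\ne C\big)\le\Pro_C\big(\rho_C(h)<\infty\big)\le e^{-h}.
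\end{equation}
With $\rho_C(0)=0$, the evidence that $\pi$ requires is available at time
\[
\rho(\pi)=\max_{C\in\Pi}\rho_C\big(a_C(\pi)\big).
\]

\subsection{A procedure for the classical familywise rates}

For the classical rates, decisions in different streams do not interfere. The procedure $\chi^\circ$ decides stream $k$ at time
$T_k^\circ=\min_{d\in\{0,1\}}\rho(\{(k,d)\})$,
and $D_k^\circ$ is the smallest minimizing $d$.

\subsection{Guarded procedures}

A \emph{proposal} consists of stopping times $1\le S_1\le\dots\le S_K\le\infty$ and, on $\{S_j<\infty\}$, $\cF(S_j)$-measurable pairs $(k_j,d_j)$ with distinct $k_j$. Its prefixes are again denoted by $\pi_j$. We regard every procedure as a proposal by listing its decisions chronologically, with ties ordered by stream index.

The \emph{guarded version} of a proposal announces $(k_j,d_j)$ at time $S_j\vee\rho(\pi_j)$, provided this is at most $\tau(L)$. At time $\tau(L)$ it decides all remaining streams in agreement with $\hat A(L)$. Consequently
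\begin{equation}\label{eq:guard}
T_k\le\tau(L)\ \text{ for all }k,\qquad T_{k_j}\le S_j\vee\rho(\pi_j)\ \text{ on }\{S_j<\infty\}.
\end{equation}

\subsection{The proposed procedure}

Let $L\ge3$, $h=\log L$ and $h_0=\log h$. For each $B\in\Pi$ fix an optimal plan $p^B$ that attains $\kappa_B$, with prefixes $\pi_j^B$. The procedure $\chi^*$ is the guarded version of the following proposal.
\begin{enumerate}
\item At time $\tau(h_0)$, set $B=\hat A(h_0)$.
\item Propose the $j$-th decision of the opening of $p^B$ at time
\begin{equation}\label{eq:open}
\tau(h_0)\vee\max\{\rho_C(h):\pi_j^B\text{ does not suit }C\},
\end{equation}
provided this is at most $\tau(h)$.
\item At time $\tau(h)$, if the decisions proposed so far suit $\hat A(h)$, propose the rest of an optimal plan for $\hat A(h)$ that begins with them. Use $p^B$ if $\hat A(h)=B$, and any fixed choice otherwise. If they do not suit $\hat A(h)$, propose nothing more.
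\end{enumerate}
Step 2 delays decisions that the error constraints would allow at once. An unsuitable opening costs order $L$ later, so its probability is kept below $1/L$.

\subsection{A merged procedure}

Let $L\ge3$, and let one procedure $\chi^A\in\Delta$ be given for each $A\in\Pi$, all run on the same data. At time $\tau(\log L)$ select the one indexed by $\hat A(\log L)$. Propose its decisions in their order, each at its own time or at $\tau(\log L)$, whichever is later. The guarded version of this proposal is denoted by $\chi^\sharp$.

\section{Analysis}\label{sec:ana}

\subsection{Error control}

\begin{proposition}\label{pr:error}
Under (A1) or (A2), the guarded version of any proposal belongs to $\Delta$. For the classical familywise rates, so does $\chi^\circ$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:B}. \end{proof}

\subsection{Expected decision times}

The sharpest statements concern the regime
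\begin{equation}\label{eq:P}
w_k>0\text{ for all }k,\qquad L\to\infty\text{ with the ratios }a_r/L\text{ fixed}.
\end{equation}
Then $t_A$ and $v_A$ are proportional to $L$, while $\cO_A$ and $\kappa_A$ do not depend on $L$. In this regime constants may depend on the ratios. We call the problem \emph{regular} if, for every $A\in\Pi$:
\begin{enumerate}
\item[(a)] for each non-free prefix $\pi_j$ of an optimal plan, the maximum defining $t_A(\pi_j)$ is attained at a single configuration $C_j$;
\item[(b)] the measure $\sum_{j:\,\pi_j\text{ not free}}w_{k_j}\delta_{(C_j,\,a_{C_j}(\pi_j))}$ is the same for all optimal plans.
\end{enumerate}

\begin{remark}\label{rem:generic}
Fix $\Pi$, the metrics and the weights. Regularity holds for Lebesgue-almost all $(a_r,I_k,J_k)_{r,k}$. If the levels are equal, it holds for almost all $(I_k,J_k)_k$. Indeed, for fixed $A$ the linear forms $I_{A,C}$, $C\ne A$, are pairwise non-proportional. Their reciprocals have distinct polar hyperplanes and so are linearly independent. A failure of (a) or (b) is one of finitely many nontrivial linear relations among the numbers $a_r/I_{A,C}$, and each such relation defines a null set.
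\end{remark}

\begin{proposition}\label{pr:upper}
Let $A\in\Pi$.
\begin{enumerate}
\item[(i)] Under (A1), $\cT_A(\chi^*)\le(1+\epsilon)v_A+c\log L$ for every $\epsilon>0$, with $c$ independent of the levels.
\item[(ii)] Under (A3), \eqref{eq:P} and regularity, $\cT_A(\chi^*)\le v_A+(\kappa_A+o(1))\log L$.
\item[(iii)] Under (A2), for every $k$ and with $c$ independent of the levels,
\[
\Exp_A[T_k^\sharp]\le\Exp_A\big[T_k^A\vee\tau(\log L)\big]+c\,(1+Le^{-a_{\min}}).
\]
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:B}. \end{proof}

\section{Asymptotic optimality}\label{sec:opt}

We begin with a lower bound that places no restriction on the relative sizes of the levels.

\begin{lemma}\label{lem:lower}
Under (A1), $\cL_A\ge(1-o(1))v_A$ for every $A\in\Pi$ as $a_{\min}\to\infty$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:C}. \end{proof}

\begin{theorem}\label{th:first}
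Let the class $\Pi$, the monotone metrics and the weights be arbitrary, and assume (A1). If $a_{\min}\to\infty$ with $\log L=o(a_{\min})$, then
\[
\cT_A(\chi^*)\sim\cL_A\sim v_A
\]
simultaneously for all $A\in\Pi$ with $v_A>0$. If $v_A=0$, then $\cT_A(\chi^*)=O(\log L)$.
\end{theorem}
\begin{proof}
A positive $v_A$ is at least a fixed positive multiple of $a_{\min}$. Combine Lemma~\ref{lem:lower} with Propositions~\ref{pr:error} and~\ref{pr:upper}(i).
\end{proof}

The next theorem quantifies the price of not knowing the configuration.

\begin{theorem}\label{th:second}
Let the class $\Pi$ and the monotone metrics be arbitrary.
\begin{enumerate}
\item[(i)] Under (A2), for all levels with $L\ge3$,
\[
\inf_{\chi\in\Delta}\max_{A\in\Pi}\cR_A(\chi)\le c\,(\log L+Le^{-a_{\min}}).
\]
\item[(ii)] Assume (A3) and \eqref{eq:P}. If $\chi_L\in\Delta$ satisfy $\max_C\cR_C(\chi_L)=O(L^\delta)$ for every $\delta>0$, then
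\[
\cR_A(\chi_L)\ge(\kappa_A-o(1))\log L\qquad\text{for every }A\in\Pi .
\]
In particular, $\inf_{\chi\in\Delta}\max_A\cR_A(\chi)\ge(\max_A\kappa_A-o(1))\log L$.
\item[(iii)] Assume (A3), \eqref{eq:P} and regularity. Then, simultaneously for all $A\in\Pi$,
\[
\cL_A=v_A+O(1),\qquad \cT_A(\chi^*)=v_A+\kappa_A\log L+o(\log L).
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:C}. \end{proof}

\subsection{Comparison with the procedure of Xing and Fellouris}

Consider the classical familywise rates, with levels $\alpha_1=\alpha$ and $\alpha_2=\beta$. Only the empty partial decision is free, so $\kappa_A=0$.

For $\Pi=\Pi_{l,u}$, let $\hat\chi$ be the procedure of \cite{XF} with the thresholds (4.9)--(4.10) of that paper, where it is shown to lie in $\Delta$. It declares an undecided stream $i$ a signal once $\lambda_i(n)-\lambda_{(l+1)}(n)$ reaches a threshold or, if $l<u$, once $\lambda_i(n)$ does. Here $\lambda_{(l+1)}$ is the $(l+1)$-th largest of the $\lambda_k$, and both thresholds are at most $|\log\alpha|+2\log K$. Noises are declared by the mirror rule.

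\begin{theorem}\label{th:fwer}
Let $\Pi$ be arbitrary, $A\in\Pi$ and $i\in A$.
\begin{enumerate}
\item[(i)] Under (A1), as $\alpha,\beta\to0$ at arbitrary rates,
\[
\Exp_A[T_i^\circ]\sim\cL_{i,A}\sim\frac{|\log\alpha|}{\min\{I_{A,C}:C\in\Pi,\ i\notin C\}} .
\]
\item[(ii)] Under (A2), there is $c$ such that, for all $\alpha,\beta\in(0,1)$,
\[
\Exp_A[T_i^\circ]\le\cL_{i,A}+c\,(1+\beta|\log\alpha|).
\]
If $\Pi=\Pi_{l,u}$, the same bound holds for $\hat\chi$.
\end{enumerate}
For $i\notin A$ the same statements hold with $\alpha,\beta$ interchanged and $i\notin C$ replaced by $i\in C$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:C}. \end{proof}

For $\Pi_{l,u}$, part (i) gives the approximations of \cite[Theorem~5.1]{XF}. Part (ii) makes the excess bounded, in all streams and under all configurations, whenever $\beta|\log\alpha|+\alpha|\log\beta|$ is bounded.

\section{Generalized familywise and misclassification rates}\label{sec:ex}

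In this section $\Pi=2^{[K]}$ and $w_k\equiv1$. For a list $x$ of nonnegative numbers, arranged as $x_1\ge\dots\ge x_n$, let
\[
\Phi_m(x)=\sum_{j=m}^n\frac1{x_{j-m+1}+\dots+x_j},\qquad\text{with } 1/0=\infty .
\]

\begin{proposition}\label{pr:closed}
For the generalized misclassification rate, $v_A=L\,\Phi_m(x)$, where $x$ lists $I_k$ for $k\in A$ and $J_k$ for $k\notin A$. For the generalized familywise rates,
\[
v_A=\min_{D\subseteq[K]}\Big\{a_1\Phi_{m_1}\big((I_k\mathbf 1\{k\in A\})_{k\in D}\big)+a_2\Phi_{m_2}\big((J_k\mathbf 1\{k\notin A\})_{k\notin D}\big)\Big\}.
\]
It suffices to consider at most $m_1m_2$ sets $D$: those that misclassify the $f_1<m_1$ noises with the smallest $J_k$ and the $f_2<m_2$ signals with the smallest $I_k$.
\end{proposition}

Sums of small information numbers, and the sacrifice of weak streams, appear in the synchronous theory of \cite{SF19}. There only the last term of each $\Phi$ plays a role.

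\begin{corollary}\label{co:mis}
Consider the generalized misclassification rate with $m\le K$. Assume (A3), $I_k=J_k$ for all $k$, and $I_1>\dots>I_K$. Then the problem is regular, $\kappa_A=\sum_{j<m}1/I_j$, and $\cT_A(\chi^*)$ is given by \eqref{eq:headline} for every $A$.
\end{corollary}

The minimax regret can also be found in the homogeneous and symmetric case, where regularity fails.

\begin{corollary}\label{co:hom}
Consider the generalized familywise rates with $m_1=m_2=m\le K/2$ and $\alpha_1=\alpha_2=\alpha$. Assume (A3) and $I_k=J_k=I$ for all $k$. Then $v_A=(K-2m+2)L/(mI)$ for every $A$, and as $\alpha\to0$,
\[
\inf_{\chi\in\Delta}\max_A\cR_A(\chi)=\Big(\frac{2(m-1)}I+o(1)\Big)\log\log(1/\alpha).
\]
\end{corollary}

These three statements are proved in Appendix~\ref{app:D}.

\begin{remark}
The generalized false discovery rate of \cite{S07} is the expectation of the false discovery proportion times $\mathbf 1\{|\bfD\setminus C|\ge m_1\}$. It lies between $1/K$ times the generalized familywise rate and that rate itself, and the same is true for non-discoveries. Changing the levels by bounded factors changes $v_A$ by $O(1)$. By the comparison argument of \cite{HB21}, Theorem~\ref{th:first} therefore covers this metric too, for any $\Pi$. It is the other metric named in the open problem of \cite{XF}.
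\end{remark}

\section{Conclusion and open problems}\label{sec:con}

With asynchronous decisions, the first-order optimum under a monotone error metric is the value of the finite ordering problem \eqref{eq:v}. The cost of approaching it under all configurations at once is governed by a second ordering problem, \eqref{eq:kappa}, at level $1/L$.

Some questions remain. Outside the regular case and Corollary~\ref{co:hom}, we have not matched the constants in parts (i) and (ii) of Theorem~\ref{th:second}. Part (i), and the upper bound in that corollary, merge procedures that are nearly optimal for single configurations, and we have no explicit form for those. Finally, the hypotheses here are simple, $K$ is fixed, and the procedures are defined through all of $\Pi$. Composite hypotheses, and efficient implementations for large $K$, are not addressed.

\appendix

\section{Supporting lemmas}\label{app:A}

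Throughout, $A\in\Pi$ is fixed.

\begin{lemma}\label{lem:lln}
Assume (A1), and let $C\ne A$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] As $a\to\infty$, $\Pro_A(\sigma\le(1-\epsilon)a/I_{A,C})\to0$ uniformly over stopping times $\sigma$ with $\Pro_C(\sigma<\infty)\le e^{-a}$. Under (A3) this probability is $O(1/a)$.
\item[(ii)] The $\Pro_A$-expectations of
\[
\Big(\rho_C(a)-\frac{(1+\epsilon)a}{I_{A,C}}\Big)^+\quad\text{and}\quad\Big(\tau(a)-\frac{(1+\epsilon)a}{\min_{B\ne A}I_{A,B}}\Big)^+
\]
are bounded in $a>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $N=\lfloor(1-\epsilon)a/I_{A,C}\rfloor$. A change of measure on $\{\sigma\le N,\ \lambda_{A,C}(\sigma)\le(1-\epsilon/2)a\}$ gives
\[
\Pro_A(\sigma\le N)\le e^{-\epsilon a/2}+\Pro_A\Big(\max_{n\le N}\lambda_{A,C}(n)>(1-\epsilon/2)a\Big).
\]
The last term tends to $0$, since $\limsup_N N^{-1}\max_{n\le N}\lambda_{A,C}(n)\le I_{A,C}$ a.s. Its event implies $\max_{n\le N}(\lambda_{A,C}(n)-nI_{A,C})>\epsilon a/2$. So under (A3), Kolmogorov's inequality gives $O(1/a)$.

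(ii) For $n\ge(1+\epsilon)a/I_{A,C}$,
\[
\Pro_A(\rho_C(a)>n)\le\Pro_A\big(\lambda_{A,C}(n)<nI_{A,C}/(1+\epsilon)+b\big).
\]
The right side is summable in $n$ and does not involve $a$. For $\tau(a)$, add these bounds over $C\ne A$.
\end{proof}

For $x>0$ and $C\neq A$, let $N_C(x)=1+\sup\{n\ge0:\lambda_{A,C}(n)<x\}$. Then $\rho_C(a)\le N_C(a+b)$ and $\tau(a)\le\max_{C\ne A}N_C(a+b)$.

\begin{lemma}\label{lem:catch}
Assume (A2). Let $\sigma\ge0$ be a stopping time and $y=(x-\lambda_{A,C}(\sigma))^+$. On $\{\sigma<\infty\}$,
\begin{equation}\label{eq:catch}
\Exp_A\big[\big(N_C(x)-\sigma-y/(2\eta)\big)^+\mid\cF(\sigma)\big]\le c,
\end{equation}
where $c$ depends only on $M$ and $\eta$. If $\Pro_C(\sigma<\infty)\le e^{-a}$, then
\begin{equation}\label{eq:deficit}
\Exp_A\big[(a-\lambda_{A,C}(\sigma))^+;\ \sigma<\infty\big]\le1 .
\end{equation}
\end{lemma}
\begin{proof}
By Markov's inequality and (A2), for $n\ge0$,
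\[
\Pro_A\big(N_C(x)>\sigma+n\mid\cF(\sigma)\big)\le\sum_{i\ge n}\Pro_A\big(\lambda_{A,C}(\sigma+i)<x\mid\cF(\sigma)\big)\le\frac{Me^{y/2-\eta n}}{1-e^{-\eta}} .
\]
Summing over $n\ge y/(2\eta)$ gives \eqref{eq:catch}. For \eqref{eq:deficit}, use $z^+\le e^z$ and the identity $\Exp_A[e^{-\lambda_{A,C}(\sigma)};\sigma<\infty]=\Pro_C(\sigma<\infty)$.
\end{proof}

By Lemma~\ref{lem:lln}(ii) under (A1), or by \eqref{eq:catch} with $\sigma=0$ under (A2), every event $G$ satisfies
\begin{equation}\label{eq:rare}
\Exp_A[\tau(a);G]\le c\,(1+a\,\Pro_A(G)).
\end{equation}
The same bound holds for $\rho_C(a)$ with $C\ne A$, and under (A2) for $N_C(a)$.

Now let $\chi\in\Delta$, written as $(S_j,k_j,d_j)_{j\in[K]}$. We call $(k_j,d_j)_{j\in[K]}$ its \emph{realized plan}. Define the stopping times
\[
\sigma_{C,r}=\min\{S_j:\err_C(\pi_j)\in\cU_r(C)\}.
\]
Since $\cU_r(C)$ is closed under supersets and $\chi$ terminates, $\Pro_C(\sigma_{C,r}<\infty)\le\alpha_r$. Put
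\begin{align*}
F&=\{\sigma_{A,r}=\infty\text{ for all }r\},\\
H_\epsilon&=F\cap\{\sigma_{C,r}>(1-\epsilon)a_r/I_{A,C}\text{ for all }C\ne A\text{ and all }r\},\\
Z&=\max\{(\rho_C(a_r)-\sigma_{C,r})^+:\ C\ne A,\ r\in[R],\ \sigma_{C,r}<\infty\}.
\end{align*}

\begin{lemma}\label{lem:comp}
The following hold uniformly over $\chi\in\Delta$.
\begin{enumerate}
\item[(i)] $\Pro_A(F^c)\le Re^{-a_{\min}}$. On $F$, the realized plan is admissible for $A$ and $\rho(\pi_j)\le S_j+Z$ for all $j$. Under (A2), $\Exp_A[Z]\le c$.
\item[(ii)] On $H_\epsilon$, $S_j\ge(1-\epsilon)t_A(\pi_j)$ for all $j$. Under (A1), $\Pro_A(H_\epsilon^c)\to0$ as $a_{\min}\to\infty$. Under (A3), $\Pro_A(H_\epsilon^c)=O(1/a_{\min})$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $a_C(\pi_j)>0$, there is an $r$ with $a_r=a_C(\pi_j)$ and $\sigma_{C,r}\le S_j$. On $F$ this forces $C\ne A$. The pathwise claims follow. The bound on $\Pro_A(F^c)$ is a union bound. The bound on $Z$ follows from Lemma~\ref{lem:catch} with $x=a_r+b$, and those on $H_\epsilon$ from Lemma~\ref{lem:lln}(i).
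\end{proof}

The next lemma shows that a procedure tuned to $A$ can save almost all the time that $\chi$ spends on free decisions. It does so by simulating the data on which $\chi$ bases them. Set $S_0=0$ and $S_{K+1}=\infty$.

\begin{lemma}\label{lem:surgery}
Assume (A3) and \eqref{eq:P}, and let $\chi\in\Delta$ and $\epsilon\in(0,1)$. Let $\theta\ge0$ be a bounded stopping time, and let the event $G$ and the index $\nu\in\{0,\dots,K\}$ be $\cF(\theta)$-measurable. Suppose that, on $G$, $\pi_\nu$ is free and $S_\nu\le\theta\le S_{\nu+1}$. Then, with $c$ independent of $\theta$, $G$ and $\nu$,
\[
\cL_A\le\Exp_A\Big[\sum_{j>\nu}w_{k_j}S_j;\,G\Big]+(1+\epsilon)v_A\Pro_A(G^c)+c\big(1+\sqrt{\Exp_A[\theta]}\big).
\]
\end{lemma}
\begin{proof}
Let $X'$ be a sample path with law $\Pro_A$, independent of the data $X$. Let $\theta',G',\nu'$ denote $\theta,G,\nu$ evaluated at $X'$. Define $Y(n)=X'(n)$ for $n\le\theta'$ and $Y(n)=X(n)$ for $n>\theta'$. Evaluating $\theta,G,\nu$ at $Y$ gives $\theta',G',\nu'$ again. Since the observations are i.i.d., $Y$ has law $\Pro_A$ when $X$ does.

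For each fixed value of $X'$, define a proposal based on $X$ as follows.
\begin{itemize}
\item If $G'$ fails, propose an optimal plan for $A$ at time $1$.
\item If $G'$ holds, run $\chi$ on $Y$. Its first $\nu'$ decisions are determined by $X'$. Propose them at time $1$, and propose its $j$-th decision, $j>\nu'$, at time $S_j(Y)$.
\end{itemize}
Guard this proposal using the real data $X$. By Proposition~\ref{pr:error}, the result is in $\Delta$ for every value of $X'$. So its cost, averaged over $X'$, is at least $\cL_A$. We bound this average from above.

When $G'$ fails, the conditional cost is at most $(1+\epsilon)v_A+c$, by \eqref{eq:guard} and Lemma~\ref{lem:lln}(ii). The event that $F$ fails for $Y$ contributes at most $c(1+Le^{-a_{\min}})\le c$, by \eqref{eq:guard} and \eqref{eq:rare}.

Suppose now that $G'$ holds and that $F$ holds for $Y$. The first $\nu'$ decisions are free, so they are announced at time $1$. As in Lemma~\ref{lem:comp}(i), the $j$-th decision, $j>\nu'$, is announced by time $S_j(Y)+Z'$. Here $Z'$ is defined like $Z$, with $\rho_C(a_r)$ computed from $X$ and $\sigma_{C,r}$ from $Y$. It remains to show that $\Exp[Z';G']\le c(1+\sqrt{\Exp_A[\theta]})$.

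Fix $C\ne A$ and $r$. Write $\sigma'=\sigma_{C,r}(Y)$, and let $\lambda^X,\lambda^{X'},\lambda^Y$ denote $\lambda_{A,C}$ on the three paths. On $G'$ we have $\sigma'\ge S_{\nu'+1}(Y)\ge\theta'$, because $\pi_{\nu'}$ is free. Hence, on $G'\cap\{\sigma'<\infty\}$,
\[
\lambda^X(\sigma')=\lambda^Y(\sigma')+\xi,\qquad \xi=\lambda^X(\theta')-\lambda^{X'}(\theta').
\]
The process $\lambda^X-\lambda^{X'}$ is a centered random walk with finite variance, and $\theta'$ is a bounded stopping time of the joint filtration. Wald's second identity gives $\Exp[\xi^2]\le c\,\Exp_A[\theta]$. For fixed $X'$, $\sigma'$ is a stopping time of $X$. Applying \eqref{eq:catch} with $x=a_r+b$ and averaging over $X'$ gives
\[
\Exp\big[(\rho_C(a_r)-\sigma')^+;G',\sigma'<\infty\big]\le c\Big(1+\Exp\big[(a_r-\lambda^Y(\sigma'))^+;\sigma'<\infty\big]+\Exp|\xi|\Big).
\]
The middle term is at most $1$ by \eqref{eq:deficit}, since $Y$ has law $\Pro_A$. Summing over $C$ and $r$ completes the proof.
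\end{proof}

Under \eqref{eq:P}, there is $g\in(0,\min_kw_k]$, independent of $L$, such that the sum in \eqref{eq:v} is at least $v_A+gL$ for every admissible plan that is not optimal. For all sufficiently small $\epsilon$, independently of $L$,
\begin{equation}\label{eq:gap}
(1-\epsilon)(v_A+gL)-(1+\epsilon)v_A\ge gL/2 .
\end{equation}

\begin{lemma}\label{lem:reg}
Assume (A3), \eqref{eq:P} and regularity. Let
\[
U=\sum_{j:\ \pi_j\text{ not free}}w_{k_j}\,\rho_{C_j}\big(a_{C_j}(\pi_j)\big),
\]
which by (b) is the same for all plans optimal for $A$. Then $\Exp_A[U]=v_A+O(1)$. Moreover, there is an event $H'$ with $\Pro_A(H')=1-O(1/L)$ on which:
\begin{enumerate}
\item[(i)] $\sum_jw_{k_j}\rho(\pi_j)\ge U$ for every admissible plan, with equality for the optimal ones;
\item[(ii)] $\tau(\log L)\le\rho(\pi_j)$ for every non-free prefix of an admissible plan.
\end{enumerate}
\end{lemma}
\begin{proof}
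Let $C\ne A$. By \eqref{eq:ville}, a change of measure, Jensen's inequality and Wald's identity,
\[
e^{-a}\ge\Exp_A\big[e^{-\lambda_{A,C}(\rho_C(a))}\big]\ge e^{-I_{A,C}\Exp_A[\rho_C(a)]}.
\]
Conversely, $\rho_C(a)$ is at most the first passage time of $\lambda_{A,C}$ over $a+b$. A random walk with positive drift and finite variance has uniformly bounded mean overshoot \cite{L70}. Thus $\Exp_A[\rho_C(a)]=a/I_{A,C}+O(1)$, which gives the first claim.

Let $H'$ be the event that, for all $C\ne A$ and all $r$,
\[
\tau(\log L)\le(1-\epsilon)a_r/I_{A,C}\le\rho_C(a_r)\le(1+\epsilon)a_r/I_{A,C}.
\]
The middle inequality fails with probability $O(1/L)$ by Lemma~\ref{lem:lln}(i). So do the other two, by Markov's inequality and Lemma~\ref{lem:lln}(ii) applied with $\epsilon/2$. Claim (ii) is immediate. If $\epsilon$ is small, (a) shows that on $H'$ we have $\rho(\pi_j)=\rho_{C_j}(a_{C_j}(\pi_j))$ for the non-free prefixes of optimal plans. This gives the equality in (i). For any other admissible plan the sum is at least $(1-\epsilon)(v_A+gL)\ge(1+\epsilon)v_A\ge U$, by \eqref{eq:gap}.
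\end{proof}

\section{Proofs for Section~\ref{sec:ana}}\label{app:B}

\begin{proof}[Proof of Proposition~\ref{pr:error}]
A guarded procedure ends by time $\tau(L)$, which is a.s.\ finite. By \eqref{eq:ville}, it suffices to show that $\bfD\triangle C\in\cU_r(C)$ implies $\rho_C(a_r)<\infty$.

If $\hat A(L)\ne C$, then $\rho_C(a_r)\le\rho_C(L)\le\tau(L)$. If $\hat A(L)=C$, the final completion adds no mistake. Then $\bfD\triangle C=\err_C(\pi_j)$, where $\pi_j$ is the last prefix announced. Hence $a_C(\pi_j)\ge a_r$ and $\rho_C(a_r)\le\rho(\pi_j)<\infty$.

For $\chi^\circ$, a false positive under $C$ implies $\rho_C(a_1)<\infty$, and a false negative implies $\rho_C(a_2)<\infty$. It terminates because $\rho_B(a)$ is $\Pro_C$-a.s.\ finite for $B\ne C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:upper}]
By \eqref{eq:guard} and \eqref{eq:rare}, an event $G$ contributes at most $c(1+L\Pro_A(G))$ to each expected decision time of a guarded procedure. We use this in all three parts.

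Let $\Gamma=\{\rho_A(h)=\infty\}$, so that $\Pro_A(\Gamma^c)\le1/L$. On $\Gamma$ we have $\hat A(h)=A$, and by \eqref{eq:open} every prefix proposed in Step 2 suits $A$. So on $\Gamma$ the proposal behind $\chi^*$ is an optimal plan for $A$, with $S_K\le\tau(h)$.

(i) We may take $\epsilon<1$. On $\Gamma$, by \eqref{eq:guard},
\[
\sum_kw_kT_k^*\le W\tau(h)+(1+\epsilon)v_A+W\sum_{C\ne A}\sum_r\Big(\rho_C(a_r)-\frac{(1+\epsilon)a_r}{I_{A,C}}\Big)^+ .
\]
Now apply Lemma~\ref{lem:lln}(ii).

(ii) The complement of $\Gamma\cap H'$ contributes $O(1)$. On $\Gamma\cap H'$, the decisions after the opening cost at most $U$, by Lemma~\ref{lem:reg}. They therefore contribute at most $v_A+O(1)$.

If $\hat A(h_0)\ne A$, the opening costs at most $W\tau(h)$. This event has probability at most $1/h$, so it contributes $O(1)$ by \eqref{eq:rare}. If $\hat A(h_0)=A$, the plan followed is $p^A$, and its $j$-th free decision is announced no later than the time \eqref{eq:open}. By Lemma~\ref{lem:lln}(ii), that time has mean at most $(1+\epsilon)s_A(\pi_j^A)h+c(1+h_0)$. Altogether,
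\[
\cT_A(\chi^*)\le v_A+(1+\epsilon)\kappa_A\log L+c(1+\log\log L)\qquad\text{for every }\epsilon>0 .
\]

(iii) Define $F$ and $Z$ from $\chi^A$. On $F\cap\{\hat A(\log L)=A\}$, \eqref{eq:guard} and Lemma~\ref{lem:comp}(i) give $T_k^\sharp\le(T_k^A\vee\tau(\log L))+Z$. We have $\Exp_A[Z]\le c$, and the complementary event has probability at most $Re^{-a_{\min}}+1/L$.
\end{proof}

\section{Proofs for Section~\ref{sec:opt}}\label{app:C}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $\chi\in\Delta$. By Lemma~\ref{lem:comp}, on $H_\epsilon$ the realized plan is admissible and $\sum_jw_{k_j}S_j\ge(1-\epsilon)v_A$. Moreover $\Pro_A(H_\epsilon)\to1$ uniformly in $\chi$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:second}]
(i) Choose $\chi^A\in\Delta$ with $\cT_A(\chi^A)\le\cL_A+1$. Apply Proposition~\ref{pr:upper}(iii), and note that $\Exp_A[\tau(\log L)]\le c\log L$ by \eqref{eq:rare}.

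\medskip
(ii) Fix $A$, write $\chi=\chi_L$, and fix $\epsilon$ satisfying \eqref{eq:gap}.

\emph{Step 1: a bound on the regret.} Let $\theta,G,\nu$ be as in Lemma~\ref{lem:surgery}, and suppose that
\begin{equation}\label{eq:bad}
\sum_jw_{k_j}S_j\ge(1-\epsilon)(v_A+gL)\quad\text{on }G^c\cap H_\epsilon .
\end{equation}
Since $\Pro_A(H_\epsilon^c)=O(1/L)$,
\[
\cT_A(\chi)\ge\Exp_A\Big[\sum_jw_{k_j}S_j;G\Big]+(1-\epsilon)(v_A+gL)\Pro_A(G^c)-c .
\]
Subtracting the bound of Lemma~\ref{lem:surgery} and using \eqref{eq:gap}, we obtain
\begin{equation}\label{eq:regret}
\cR_A(\chi)\ge Q-c\big(1+\sqrt{\Exp_A[\theta]}\big),\qquad
Q=\Exp_A\Big[\sum_{j\le\nu}w_{k_j}S_j;G\Big]+\frac{gL}2\Pro_A(G^c).
\end{equation}
By Lemma~\ref{lem:comp}, the inequality in \eqref{eq:bad} holds at every point of $H_\epsilon$ where the realized plan is not optimal.

\emph{Step 2: unsuitable early decisions are rare.} Take $\theta=n_0=\lceil\log^2L\rceil$. Let $\nu$ be the number of decisions made by time $n_0$, and let $G=\{\pi_\nu\text{ suits }A\}$. The hypotheses of Lemma~\ref{lem:surgery} hold.

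On $H_\epsilon$, a non-free prefix takes time at least a fixed positive multiple of $L$. So for large $L$, $\pi_\nu$ is free on $H_\epsilon$, and it is contained in the opening of the realized plan. On $G^c\cap H_\epsilon$ that plan is therefore not optimal, and \eqref{eq:bad} holds. By \eqref{eq:regret},
\[
\Pro_A(G^c)\le c\,\big(\cR_A(\chi)+\log L\big)/L .
\]
This argument applies with any $C\in\Pi$ in place of $A$. Define the stopping times
\[
\sigma_C=\min\{S_j:\ S_j\le n_0,\ \pi_j\text{ does not suit }C\}.
\]
If $\pi_j$ does not suit $C$, then no superset of it does. The assumption on the regrets thus gives, for every $\delta\in(0,1)$ and large $L$,
\[
\Pro_C(\sigma_C<\infty)\le L^{-(1-\delta)} .
\]
By Lemma~\ref{lem:lln}(i) with $a=(1-\delta)\log L$, the event
\[
V=\{\sigma_C>(1-\delta)^2\log L/I_{A,C}\ \text{ for all }C\ne A\}
\]
satisfies $\Pro_A(V)\to1$. On $V$, for large $L$,
\begin{equation}\label{eq:late}
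S_j\ge(1-\delta)^2s_A(\pi_j)\log L\quad\text{whenever }\pi_j\text{ suits }A .
\end{equation}
Indeed, either $S_j>n_0$, or $S_j\ge\sigma_C$ for every $C$ that $\pi_j$ does not suit.

\emph{Step 3: the time spent on the opening is lost.} We apply Step 1 with new choices. Let $G$ be the event that some $j\ge0$ has $\pi_j\in\cO_A$ and $S_j\le\lceil L\rceil$. On $G$, let $\nu$ be the least such $j$ and $\theta=S_\nu$. On $G^c$, let $\nu=0$ and $\theta=\lceil L\rceil$. The hypotheses of Lemma~\ref{lem:surgery} hold again.

To check \eqref{eq:bad}, suppose that the realized plan is optimal at a point of $G^c\cap H_\epsilon$. Its opening $\pi_j$ then has $j\ge1$, $S_j>L$ and $t_A(\pi_j)=0$. The weighted sum of decision times is therefore at least $(1-\epsilon)v_A+L\min_kw_k$, which suffices. So \eqref{eq:regret} holds. Here $\Exp_A[\theta]\le cQ$, whence $\cR_A(\chi)\ge(1-\delta)Q-c/\delta$.

On $G$, the first $\nu$ decisions form, in their order, the opening of an optimal plan. By \eqref{eq:late} and \eqref{eq:kappa},
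\[
\sum_{j\le\nu}w_{k_j}S_j\ge(1-\delta)^2\kappa_A\log L\quad\text{on }G\cap V.
\]
Also $gL/2\ge\kappa_A\log L$ for large $L$. Hence $Q\ge\Pro_A(V)(1-\delta)^2\kappa_A\log L$. Letting $L\to\infty$ and then $\delta\to0$ proves the first claim. By part (i), procedures within $1$ of the minimax regret satisfy its hypothesis, which proves the second.

\medskip
(iii) Let $\chi\in\Delta$. By Lemmas~\ref{lem:comp}(i) and~\ref{lem:reg}, $\sum_kw_kT_k\ge U-WZ$ on $F\cap H'$. The complement has probability $O(1/L)$, so the integral of $U$ over it is $O(1)$, by \eqref{eq:rare} for the times $\rho_C$. Thus $\cL_A\ge v_A-c$.

Conversely, propose an optimal plan for $A$ at time $1$ and guard it. Its cost is at most $W+\Exp_A[U]+W\Exp_A[\tau(L);(H')^c]\le v_A+c$. So $\cL_A=v_A+O(1)$. Proposition~\ref{pr:upper}(ii) now gives $\cR_A(\chi^*)\le(\kappa_A+o(1))\log L$ for all $A$, and part (ii) gives the reverse inequality.
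\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fwer}]
We treat $i\in A$. The other case is symmetric.

(i) We have $T_i^\circ\le\max_{C\not\ni i}\rho_C(a_1)$, so the upper bound follows from Lemma~\ref{lem:lln}(ii). The lower bound is Lemma~\ref{lem:lower} with unit weight on stream $i$, because every admissible plan contains $(i,1)$.

(ii) Let $x=a_1+(b\vee2\log K)$ and $N=\max\{N_C(x):C\in\Pi,\ i\notin C\}$. Then $T_i^\circ\le N$.

If $\Pi=\Pi_{l,u}$, then also $\hat T_i\le N$. When $|A|>l$, we have $l<u$, and $C=A\setminus\{i\}$ gives $\lambda_i(N)\ge x$. When $|A|=l$, the sets $C=(A\setminus\{i\})\cup\{j\}$, $j\notin A$, give
\[
\lambda_i(N)\ge\max_{j\notin A}\lambda_j(N)+x\ge\lambda_{(l+1)}(N)+x .
\]

Take any $\chi\in\Delta$. Let $\sigma=T_i$ if $D_i=1$, and $\sigma=\infty$ otherwise. Then $\Pro_C(\sigma<\infty)\le\alpha$ whenever $i\notin C$. By Lemma~\ref{lem:catch}, $\Exp_A[(N-T_i)^+;D_i=1]\le c$. By \eqref{eq:rare} for the times $N_C$, $\Exp_A[N;D_i=0]\le c(1+\beta a_1)$. Hence $\Exp_A[N]\le\Exp_A[T_i]+c(1+\beta a_1)$, and we take the infimum over $\chi$.
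\end{proof}

\section{Proofs for Section~\ref{sec:ex}}\label{app:D}

\begin{proof}[Proof of Proposition~\ref{pr:closed}]
Give a decision on stream $k$ the value $I_k$ if it correctly declares a signal, $J_k$ if it correctly declares a noise, and $0$ if it is wrong under $A$. The least $I_{A,C}$ over those $C$ under which a given set of decisions are all wrong is the sum of their values.

For the misclassification rate and $j\ge m$, $t_A(\pi_j)$ is therefore $L$ divided by the sum of the $m$ smallest values in $\pi_j$. This sum is at most $x_{j-m+1}+\dots+x_j$. Correct decisions in decreasing order of value give equality for all $j$.

For the familywise rates, $t_A(\pi)$ is the larger of two such expressions, one for each type of decision. Fix the final set $D$ of declared signals. The same bound, applied to each type, shows that the sum in \eqref{eq:v} is at least the expression in braces. That expression is infinite exactly when $D$ is not admissible. To attain it, order each type by decreasing value, and merge the two lists in increasing order of their times. The last claim holds because $\Phi_m$ is nonincreasing in each entry.
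\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:mis}]
In the preceding proof, equality at step $j\ge m$ forces $\pi_j$ to consist of the correct decisions on $[j]$. So the optimal plans decide correctly, first on $[m]$ in any order and then on $m+1,\dots,K$. For all of them the unique maximizer is $C_j=A\triangle\{j-m+1,\dots,j\}$, which proves regularity.

The set $\cO_A$ consists of the correct decisions on the $(m-1)$-subsets of $[m]$. A prefix $\pi_j$ of such an opening suits $C$ exactly when $C$ agrees with $A$ on its streams. Thus $s_A(\pi_j)=1/\min_{i\le j}I_{k_i}\ge1/I_j$, with equality for the natural order. Now apply Theorem~\ref{th:second}(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:hom}]
A partial decision is free exactly when it has at most $m-1$ decisions of each type. Any non-free prefix of an admissible plan has $t_A\ge L/(mI)$. Hence $v_A\ge(K-2m+2)L/(mI)$. In Proposition~\ref{pr:closed}, equality is attained by $D=A$ if $m-1\le|A|\le K-m+1$. Otherwise it is attained by a superset of $A$ of size $m-1$, or by a subset of size $K-m+1$.

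It follows that every optimal plan has an opening with $m-1$ decisions of each type. It also follows that a type used at least $m$ times in the plan is never used wrongly. We claim that if $m-1\le|A|\le K-m+1$, an optimal plan makes no mistake. This is clear if both types are used at least $m$ times. If $|D|=m-1$, all declared noises are correct, so $A\subseteq D$ and hence $A=D$. The case $|D|=K-m+1$ is symmetric.

Take $|A|=m$. Since $K\ge2m$, the claim applies to $A$ and to every $A\triangle\{k\}$. A nonempty prefix of an optimal opening for $A$ therefore does not suit $A\triangle\{k_1\}$, and so it has $s_A=1/I$. Hence $\kappa_A=2(m-1)/I$, and Theorem~\ref{th:second}(ii) gives the lower bound.

For the upper bound, merge procedures $\chi^A$ with $\cT_A(\chi^A)\le\cL_A+1$. Write $\tau=\tau(\log L)$, and let $S_j$ be the ordered decision times of $\chi^A$. By Proposition~\ref{pr:upper}(iii),
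\[
\cR_A(\chi^\sharp)\le\sum_j\Exp_A[(\tau-S_j)^+]+c\le2(m-1)\Exp_A[\tau]+K\Exp_A[\tau;S_{2m-1}<\tau]+c .
\]
Lemma~\ref{lem:lln}(ii) gives $\Exp_A[\tau]\le(1+o(1))\log L/I$. The prefix $\pi_{2m-1}$ is not free, so $S_{2m-1}\ge L/(2mI)$ on $H_{1/2}$. Therefore $\Pro_A(S_{2m-1}<\tau)\to0$, and the second term is $o(\log L)$ by \eqref{eq:rare}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{B18} J. Bartroff (2018). Multiple hypothesis tests controlling generalized error rates for sequential data. \emph{Statist. Sinica} 28.
\bibitem{DB15} S. K. De and M. Baron (2015). Sequential tests controlling generalized familywise error rates. \emph{Stat. Methodol.} 23.
\bibitem{GS11} J. J. Goeman and A. Solari (2011). Multiple testing for exploratory research. \emph{Statist. Sci.} 26.
\bibitem{HB21} X. He and J. Bartroff (2021). Asymptotically optimal sequential FDR and pFDR control with (or without) prior information on the number of signals. \emph{J. Statist. Plann. Inference} 210.
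\bibitem{KS63} J. Kiefer and J. Sacks (1963). Asymptotically optimum sequential inference and design. \emph{Ann. Math. Statist.} 34.
\bibitem{LR05} E. L. Lehmann and J. P. Romano (2005). Generalizations of the familywise error rate. \emph{Ann. Statist.} 33.
\bibitem{LS26} J. Liu and Y. Song (2026). Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685.
\bibitem{L67} G. Lorden (1967). Integrated risk of asymptotically Bayes sequential tests. \emph{Ann. Math. Statist.} 38.
\bibitem{L70} G. Lorden (1970). On excess over the boundary. \emph{Ann. Math. Statist.} 41.
\bibitem{L77} G. Lorden (1977). Nearly-optimal sequential tests for finitely many parameter values. \emph{Ann. Statist.} 5.
\bibitem{MPG} R. Marcus, E. Peritz and K. R. Gabriel (1976). On closed testing procedures with special reference to ordered analysis of variance. \emph{Biometrika} 63.
\bibitem{S07} S. K. Sarkar (2007). Stepup procedures controlling generalized FWER and generalized FDR. \emph{Ann. Statist.} 35.
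\bibitem{SF17} Y. Song and G. Fellouris (2017). Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals. \emph{Electron. J. Stat.} 11.
\bibitem{SF19} Y. Song and G. Fellouris (2019). Sequential multiple testing with generalized error control: an asymptotic optimality theory. \emph{Ann. Statist.} 47.
\bibitem{X26} Y. Xing (2026). Sequential multiple testing with multiple hypotheses and prior information on the hypothesis configuration. arXiv:2606.00839.
\bibitem{XF} Y. Xing and G. Fellouris (2023). Asymptotically optimal sequential multiple testing with asynchronous decisions. arXiv:2304.09923.
\bibitem{XF26} Y. Xing and G. Fellouris (2026). Active sequential signal detection with asynchronous decisions. arXiv:2604.04755.
\end{thebibliography}

\end{document}
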